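\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\CRb}{\operatorname{CR}_{\mathrm{body}}}
\newcommand{\CRs}{\operatorname{CR}_{\mathrm{serve}}}

\title{A Dimension-Free Algorithm for Body Chasing and\\
Mixture-of-Experts Serving with Imperfect Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Dynamic Mixture-of-Experts Serving the slowest expert sets the service
cost, so capacity at one expert cannot replace capacity at another.
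D'Ambrosio's deterministic constant-competitive algorithm uses this fact to
give a positive-body chaser two-sparse covering rows.  We ask how the
competitive ratio changes when capacities are partial substitutes and the
constraints are dense.

We answer in terms of the elasticity of substitution $\sigma$.  Consider
chasing, in $\ell_1$, covering constraints of elasticity at most $\sigma$
together with arbitrary packing constraints that may be violated by a factor
$1+\eps$.  The best competitive ratio valid in all dimensions is
\[
 \boxed{\Theta\!\left(\sqrt{\sigma/\eps}+(1+\sigma)\log(1/\eps)\right)}
\]
for all $\sigma>0$ and $0<\eps\leq1/2$.  In particular, the covering
constraints of geometric programs can be chased with ratio
$\Theta(\eps^{-1/2})$, whatever their support.  Linear covering constraints
admit no dimension-free ratio.  For integral serving with $k$ replicas and no
augmentation, the optimal ratio is $\Theta(\sqrt{1+\min\{\sigma,\log k\}})$.
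The upper bounds are deterministic, and the lower bounds hold for randomized
algorithms.

The algorithm keeps a distribution for each coordinate and plays its mean.
Curvature makes the mean cover more than the distribution does on average, and
this gap pays for movement.
\end{abstract}

\section{Introduction}

Huang, Lou, and Xiao introduced Dynamic Mixture-of-Experts (MoE)
Serving~\cite{HLX}.  An algorithm distributes $k$ replicas among $m$ experts,
pays the largest latency $r_i/(1+x_i)$ in each round, and pays to move
replicas.  They proved a randomized ratio of $O(\sqrt{\log k})$.  Vergeres
obtained a randomized constant~\cite{Vergeres}, and D'Ambrosio obtained a
deterministic constant~\cite{DAmbrosio}.

D'Ambrosio isolates two properties of the service cost.  Halving all
capacities at most doubles it, and it is a maximum of functions of one
coordinate.  The second property yields covering rows of support $d=2$.  The
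proof then calls the positive-body chaser of Bhattacharya, Buchbinder, Levin,
and Saranurak, whose ratio at augmentation $1+\eps$ is
$O(\eps^{-1}\log(d/\eps))$~\cite{BBLS}.  For dense linear rows, a logarithmic
dependence on the dimension is necessary, and so is a nearly linear dependence
on $1/\eps$.

A maximum of latencies treats capacities as perfect complements, and a linear
row treats them as perfect substitutes.  Many constraints lie between the two,
including
\[
 \sum_i\frac{r_i}{x_i}\leq1,\qquad
 \prod_i x_i^{1/n}\geq1,\qquad
 \sum_i\sqrt{x_i}\geq1.
\]
How much substitution can be allowed before a dimension-free ratio is lost,
and what does each amount of substitution cost?

We determine the ratio up to absolute constants, both for body chasing and for
serving.  Every finite elasticity of substitution gives a dimension-free
ratio.  The dependence on the augmentation also improves: at every fixed
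finite positive elasticity it is $\Theta(\eps^{-1/2})$.

The algorithm represents a coordinate $x$ as the mean of a random variable
$Z$.  A violated constraint pushes the distribution of $Z$ up or down.  Packing
rows are linear and do not distinguish $Z$ from $x$.  A covering constraint is
supported by a weighted sum of terms $\phi(x_i)$ with $\phi$ strictly concave.
It therefore leaves a surplus $\phi(x)-\E\phi(Z)$ in the potential.  We choose
the speed of each quantile of $Z$ so that this surplus and the augmentation
together pay for all movement.

\paragraph{Contribution.}
The main result is the tight two-parameter formula of Theorem~\ref{thm:body}.
Theorem~\ref{thm:serve} gives the corresponding tight formula for integral
serving.  It shows that D'Ambrosio's second property can be replaced by bounded
elasticity.  It also shows that the property cannot simply be dropped, since
arbitrary concave throughputs have ratio $\Theta(\sqrt{\log k})$.

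\paragraph{Verification.}
The proofs have not been machine-checked.  Apart from textbook inequalities,
Theorem~\ref{thm:body} is proved from first principles.
Theorem~\ref{thm:serve} also uses the rounding theorem stated in
Section~\ref{sec:source}.

\section{Model and main results}

A \emph{throughput} is a continuous nondecreasing function
$U:\R_{\geq0}^n\to\R_{\geq0}$ that is homogeneous of degree one and positive on
$\R_{>0}^n$.  For a probability vector $\pi$, let
$M_p(z;\pi)=(\sum_i\pi_iz_i^p)^{1/p}$.  This is the geometric mean when $p=0$,
and it is extended to zero coordinates by continuity.

For $\sigma\in(0,\infty]$, put $p=1-1/\sigma$.  We say that $U$ has
\emph{elasticity at most $\sigma$}, and write $U\in\cU_\sigma$, if for every
$v\in\R_{>0}^n$ there is a probability vector $\pi$ such that
\begin{equation}\label{eq:support}
 U(y)\leq U_v(y):=U(v)\,M_p(y/v;\pi)\qquad\text{for all }y\geq0.
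\end{equation}
Division is coordinatewise.  By the power-mean inequality, the classes
$\cU_\sigma$ grow with $\sigma$.  Each is closed under finite minima.  Since
$U_v(x)\leq U(v)$ for $v\geq x$, continuity shows that $U$ is the infimum of
$U_v$ over positive rational $v$.  In particular, $U$ is concave.

\paragraph{Examples.}
\begin{itemize}
\item The function $(\sum_ib_ix_i^p)^{1/p}$ satisfies \eqref{eq:support} with
equality, taking $\pi_i\propto b_iv_i^p$.  It is the standard production
function with elasticity of substitution $\sigma$~\cite{ACMS}.
\item The bottleneck throughput $\min_{i:r_i>0}x_i/r_i$ lies in every
$\cU_\sigma$.  Take $\pi$ to be a point mass.
\item For every monotone norm and nonzero $r\geq0$, the throughput
$1/\lVert r/x\rVert$ lies in $\cU_{1/2}$.  Take $\pi_i\propto c_ir_i/v_i$,
where $c\geq0$ supports the norm at $r/v$.
\item A geometric-programming constraint
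$\sum_jc_j\prod_ix_i^{-b_{ji}}\leq1$, with $c_j>0$ and nonzero exponent vectors
$b_j\geq0$, has the form $U\geq1$ with $U\in\cU_1$.  Here $U(x)$ is the largest
$\lambda$ for which $x/\lambda$ is feasible.  The function $\ln U$ is concave
in $\ln x$, and $\pi$ is a supergradient.
\item The class $\cU_\infty$ consists of all concave throughputs.
\end{itemize}

\paragraph{Body chasing.}
At round $t$ the algorithm sees a nonempty body
\[
 K_t=\{x\in\R_{\geq0}^n:U_t(x)\geq1,\ P_t(x)\leq1\},
 \qquad P_t(x)=\max_{c\in B_t}\langle c,x\rangle,
\]
where $U_t\in\cU_\sigma$ and $B_t\subset\R_{\geq0}^n$ is nonempty and compact.
It must choose $x_t\geq0$ with $U_t(x_t)\geq1$ and $P_t(x_t)\leq1+\eps$, and it
pays $\lVert x_t-x_{t-1}\rVert_1$.  The offline path must visit the bodies
$K_t$ themselves.  Both paths start at zero.

Let $\CRb(\sigma,\eps)$ be the infimum of all $\Gamma$ such that, in every
dimension, some randomized online algorithm satisfies
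$\E\ALG\leq\Gamma\cdot\OPT+A$ on every fixed request sequence.  The constant
$A$ may depend on everything except the sequence.

\begin{theorem}[Dimension-free chasing]\label{thm:body}
For all $0<\sigma<\infty$ and $0<\eps\leq1/2$,
\[
 \CRb(\sigma,\eps)
 =\Theta\!\left(\sqrt{\frac\sigma\eps}+(1+\sigma)\ln\frac1\eps\right),
\]
with absolute implied constants.  The upper bound is achieved by a
deterministic algorithm with no additive term.
\end{theorem}

\paragraph{Serving.}
The states are $X_{m,k}=\{x\in\Z_{\geq0}^m:\sum_ix_i=k\}$, and the initial
state is given.  At round $t$ the algorithm sees $U_t\in\cU_\sigma$, chooses
$x_t\in X_{m,k}$, and pays
\[
 f_t(x_t)+\lVert x_t-x_{t-1}\rVert_1,
 \qquad f_t(x)=\frac1{U_t(\one+x)}.
\]
Bottleneck throughputs give the original MoE problem, in which rounds with zero
workload can be ignored.  Define $\CRs(\sigma,k)$ as above, over all numbers of
experts and against the best path in $X_{m,k}$.

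\begin{theorem}[Serving with substitution]\label{thm:serve}
For all $0<\sigma\leq\infty$ and $k\geq1$,
\[
 \CRs(\sigma,k)=\Theta\!\left(\sqrt{1+\min\{\sigma,\ln k\}}\right).
\]
The upper bound is achieved by a deterministic integral algorithm whose cost is
at most this factor times $\OPT+k$.
\end{theorem}

\paragraph{Interpretation and scope.}
The classes are invariant under rescaling coordinates, so
Theorem~\ref{thm:body} also holds for weighted $\ell_1$ movement.  It applies,
for example, to maintaining a target level of $\alpha$-fair
welfare~\cite{MoWalrand} under changing capacity constraints, with
$\sigma=1/\alpha$.  Proportional fairness then has ratio $\Theta(\eps^{-1/2})$,
independently of the numbers of users and links.  The algorithms are given
$\sigma$.  We bound their cost and make no claim about running time.

\section{Source theorem}\label{sec:source}

Integrality in Theorem~\ref{thm:serve} comes from the following result.

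\paragraph{Deterministic simplex rounding \cite[Theorem~8]{DAmbrosio}.}
Let $z_1,\ldots,z_T\in\R_{\geq0}^m$ each have coordinate sum $k$, and let
$\bar x_0\in X_{m,k}$.  There is a deterministic online rule producing
$\bar x_t\in X_{m,k}$ such that
\begin{equation}\label{eq:rounding}
 \one+z_t\leq3(\one+\bar x_t),\qquad
 \sum_{t=1}^T\lVert\bar x_t-\bar x_{t-1}\rVert_1
 \leq6k+\sum_{t=2}^T\lVert z_t-z_{t-1}\rVert_1.
\end{equation}
By monotonicity and homogeneity, the first inequality gives
$f_t(\bar x_t)\leq3f_t(z_t)$ for every throughput.

\section{A profile for one coordinate}\label{sec:profile}

Fix $0<\sigma<\infty$ and $0<\eta\leq1/2$, and put
\[
 \alpha=1/\sigma,\qquad p=1-\alpha,\qquad\delta=\sqrt{\sigma\eta}.
\]
Thus $\alpha\delta^2=\eta$ and $1/(\alpha\delta)=\sqrt{\sigma/\eta}$.  Let
$\phi(s)=s^p/p$, or $\phi(s)=\ln s$ when $p=0$, so that
$\phi'(s)=s^{-\alpha}$.

\subsection{The speed function}

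Set $J(0)=0$, and for $0<u\leq1$ define
\begin{equation}\label{eq:J}
 J(u)=\min\left\{u\bigl((1+\delta u^{-1/3})^\alpha-1\bigr),\quad
 \alpha\delta u^{2/3},\quad\alpha\delta(1-u)^{2/3},\quad1-u\right\}.
\end{equation}
A tail probability $u$ will move at speed proportional to $\eta u+J(u)$.  The
first lemma bounds the time it needs to cross $[0,1]$, which will be the
competitive ratio up to a constant.  The second compares $J$ with curvature.

\begin{lemma}[Crossing time]\label{lem:length}
\[
 L:=\int_0^1\frac{du}{\eta u+J(u)}
 \leq12\sqrt{\frac\sigma\eta}+2(1+3\sigma)\ln\frac1\eta.
\]
\end{lemma}

\begin{proof}
The integral is at most the sum of the four integrals obtained by replacing $J$
with one term of \eqref{eq:J}.  The second and third are each at most
$3/(\alpha\delta)$.  The fourth equals $\ln(1/\eta)/(1-\eta)\leq2\ln(1/\eta)$.
With $t=\delta u^{-1/3}$, the first becomes
\[
 3\int_\delta^\infty\frac{dt}{t\,(\eta+(1+t)^\alpha-1)}.
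\]
For $t\leq1$ we have $(1+t)^\alpha-1\geq\alpha\ln(1+t)\geq\alpha t/2$, so this
range contributes at most $6/(\alpha\delta)$.  For $t\geq1$, use
$(1+t)^\alpha\geq t^\alpha$ and substitute $\zeta=t^\alpha$.  This range
contributes at most
\[
 3\sigma\int_1^\infty\frac{d\zeta}{\zeta(\zeta-1+\eta)}
 =\frac{3\sigma\ln(1/\eta)}{1-\eta}\leq6\sigma\ln\frac1\eta.\qedhere
\]
\end{proof}

\begin{lemma}[Curvature charge]\label{lem:curvature}
Let $u:(0,\infty)\to[0,1]$ be measurable, let $x>0$, and put
\begin{equation}\label{eq:D}
 D=\int_0^\infty\bigl|u(s)-1_{s<x}\bigr|\,
   \bigl|s^{-\alpha}-x^{-\alpha}\bigr|\,ds.
\end{equation}
Then
\[
 \int_0^\infty J(u(s))\,s^{-\alpha}\,ds\leq2D+8\eta x^p.
\]
\end{lemma}

\begin{proof}
Rescaling $s$ reduces the claim to $x=1$.  For $s\neq1$, put $t=|s-1|$ and
$\psi(s)=\alpha\delta\min\{1,\delta^2/t^2\}$.  Since
$\int\psi\leq4\alpha\delta^2=4\eta$, it suffices to prove that every
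$u\in[0,1]$ satisfies
\begin{equation}\label{eq:pointwise}
 J(u)s^{-\alpha}\leq2\,|u-1_{s<1}|\,|s^{-\alpha}-1|+2\psi(s).
\end{equation}

Let $s>1$.  If $u^{1/3}\geq\delta/t$, the first term of \eqref{eq:J} gives
$J(u)s^{-\alpha}\leq u(1-s^{-\alpha})$.  Otherwise the second term gives
$J(u)s^{-\alpha}\leq\psi(s)$.

Let $s<1$.  If $s^{-\alpha}\geq2$, the fourth term gives
$J(u)s^{-\alpha}\leq2(1-u)(s^{-\alpha}-1)$.  Suppose that $s^{-\alpha}<2$.  If
$(1-u)^{1/3}\geq\delta/t$, the third term and convexity of $s^{-\alpha}$ give
\[
 J(u)\leq(1-u)\alpha t\leq(1-u)(s^{-\alpha}-1).
\]
Otherwise the third term gives $J(u)\leq\psi(s)$.  Multiplying by
$s^{-\alpha}<2$ proves \eqref{eq:pointwise} in both cases.
\end{proof}

\subsection{Pushes and the potential}

Let $G:[0,L]\to[0,1]$ be the inverse of
$u\mapsto\int_0^u dt/(\eta t+J(t))$, and let $H(w)=\int_0^wG$.  Then
\begin{equation}\label{eq:ode}
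 G'=\eta G+J(G),\qquad(G-\eta H)'=J(G)\geq0.
\end{equation}
A \emph{profile} is a function $w:(0,\infty)\to[0,L]$, initially zero.  It
changes only through two operations, each run for some duration $\tau$:
\begin{align*}
 \text{upward push at speed }a\geq0:&\qquad
   w(s)\leftarrow\min\{L,\ w(s)+a\tau s^{-\alpha}\},\\
 \text{downward push at speed }c\geq0:&\qquad
   w(s)\leftarrow\max\{0,\ w(s)-c\tau\}.
\end{align*}
Given a profile, define
\[
 u(s)=G(w(s)),\qquad x=\int_0^\infty u(s)\,ds,\qquad
 h=\int_0^\infty H(w(s))\,ds,\qquad g=x-\eta h.
\]
We call $x$ the \emph{position}.  If $u(s)$ is read as $\Pr(Z>s)$, then
$x=\E Z$, and the quantity $D$ in \eqref{eq:D} is the Jensen gap
$\phi(x)-\E\phi(Z)$.

The position is finite.  With $\gamma=\min\{\alpha,1\}$, the first two terms of
\eqref{eq:J} give $\eta u+J(u)=O(u^{1-\gamma/3})$, and so
$G(w)=O(w^{3/\gamma})$.  After finitely many pushes $w(s)=O(s^{-\alpha})$.
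Hence $u(s)=O(s^{-3})$ as $s\to\infty$.

By \eqref{eq:ode}, both $g$ and $h$ are finite and nonnegative, and both move
in the direction of a push.  For a comparator value $y\geq0$, define
\begin{equation}\label{eq:potential}
 \Phi=h+\int_0^y(L-w(s))\,ds\ \geq\ h.
\end{equation}
Raising $y$ increases $\Phi$ by at most $L$ per unit.  Lowering $y$ does not
increase $\Phi$.

\begin{lemma}[Push estimates]\label{lem:push}
Fix $y\geq0$.  During a push, $x,g,h,\Phi$ are absolutely continuous in time,
and the following bounds hold almost everywhere.
\begin{enumerate}
\item In a downward push at speed $c$,
\[
 \dot h=-cx,\qquad\dot\Phi\leq-c(x-y).
\]
\item In an upward push at speed $a>0$, assuming $y>0$ if $p\leq0$,
\[
 \dot g\leq a(2D+8\eta x^p),\qquad
 \dot\Phi\leq-a\bigl(D+\phi(y)-\phi(x)\bigr).
\]
If $\sigma\geq2$, then also $\dot x\leq9ax^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integrands defining $x$, $g$, $h$, and the last term of
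\eqref{eq:potential} are monotone and absolutely continuous in time.  Tonelli's
theorem therefore gives absolute continuity and permits differentiation under
the integrals.  In particular,
\[
 \dot h=\int u\,\dot w\,ds,\qquad
 \dot g=\int J(u)\,\dot w\,ds,\qquad
 \dot\Phi=\int(u-1_{s<y})\,\dot w\,ds.
\]

In a downward push, $\dot w=-c$ except where $w=0$.  At those levels $u=0$.
Replacing $\dot w$ there by $-c$ leaves the integral for $\dot h$ unchanged and
can only increase the integral for $\dot\Phi$.  This proves the first part.

In an upward push, $\dot w=as^{-\alpha}$ except where $w=L$.  At every positive
time $u=1$ near $s=0$, so $x>0$ and $D<\infty$.  Lemma~\ref{lem:curvature}
gives the bound on $\dot g$.  Since $\int(u-1_{s<x})\,ds=0$,
\begin{equation}\label{eq:jensen}
 \int(u-1_{s<x})s^{-\alpha}\,ds
 =\int(u-1_{s<x})(s^{-\alpha}-x^{-\alpha})\,ds=-D.
\end{equation}
Where $w=L$ we have $u-1_{s<y}\geq0$.  Therefore
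\[
 \dot\Phi\leq a\int(u-1_{s<y})s^{-\alpha}\,ds
 =-aD-a\int_x^ys^{-\alpha}\,ds.
\]

If $\sigma\geq2$, then $p\geq1/2$, and \eqref{eq:jensen} reads
$\int us^{-\alpha}\,ds=x^p/p-D$.  Thus $D\leq2x^p$ and $\dot h\leq2ax^p$.
Since $\eta\leq1/2$, we obtain $\dot x=\dot g+\eta\dot h\leq9ax^p$.
\end{proof}

\section{The chasing algorithm}

Put $\eta=\eps/8$.  The classes $\cU_\sigma$ are nested, so we may replace
$\sigma$ by $\max\{\sigma,\eta\}$.  This changes the bound in
Theorem~\ref{thm:body} by at most a constant factor and ensures
$\alpha\eta\leq1$.  Keep one profile for each coordinate, and let $x$ be the
vector of positions.  Fix an enumeration of the positive rational vectors.

\paragraph{Repair rule.}
On receiving $(U,P)$, repeat the following step until neither case applies.
\begin{enumerate}
\item If $P(x)>(1+\eta)^2$, choose a packing row $c$ attaining $P(x)$.  Push
each coordinate $i$ downward at speed $c_i$ until $\langle c,x\rangle=1+\eta$.
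\item Otherwise, if $U(x)<(1+\eta)^{-3}$, choose the first $v$ in the
enumeration with $U_v(x)<(1+\eta)^{-2}$.  Let $\pi$ be its weights in
\eqref{eq:support}.  Push each coordinate $i$ upward at speed
$a_i=\pi_iv_i^{-p}$ until $U_v(x)=(1+\eta)^{-1}$.
\end{enumerate}
Then output $(1+\eta)^3x$.

Each push reaches its target.  Positions are continuous in time, and they tend
to zero or to infinity under a push of positive speed.  The output satisfies
$U\geq1$ and $P\leq(1+\eta)^5\leq1+\eps$.

\begin{lemma}[Movement charge]\label{lem:movement}
After any finite number of pushes, the total $\ell_1$ movement of $x$ is at
most $44L\cdot\OPT$, where $\OPT$ refers to the bodies seen so far.
\end{lemma}

\begin{proof}
Let $y$ follow an optimal offline path, moving at the start of each round.
Write $g,h,\Phi$ for the sums over all coordinates.  All three start at zero.

During a downward push, $\langle c,y\rangle\leq1$ and
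$\langle c,x\rangle\geq1+\eta$.  Lemma~\ref{lem:push} gives
\begin{equation}\label{eq:down}
 0\leq-\eta\dot h=\eta\langle c,x\rangle
 \leq(1+\eta)\langle c,x-y\rangle\leq-2\dot\Phi.
\end{equation}

During an upward push, $U_v((1+\eta)x)\leq1\leq U(y)\leq U_v(y)$.  If
$p\leq0$, this forces $y_i>0$ whenever $a_i>0$.  The value $U_v(z)$ is a
strictly increasing function of $\sum_ia_i\phi(z_i)$, where sums range over
$a_i>0$.  Hence
\[
 \sum_ia_i\bigl(\phi(y_i)-\phi(x_i)\bigr)
 \geq\sum_ia_i\int_{x_i}^{(1+\eta)x_i}s^{-\alpha}\,ds
 \geq\frac\eta e\sum_ia_ix_i^p.
\]
The last step uses $(1+\eta)^\alpha\leq e$.  Since $8e<22$,
Lemma~\ref{lem:push} gives
\begin{equation}\label{eq:up}
 0\leq\dot g\leq22\sum_ia_i\left(D_i+\frac\eta e\,x_i^p\right)
 \leq-22\dot\Phi.
\end{equation}

Let $\Delta_\downarrow,\Delta_\uparrow\geq0$ be the total decreases of $\Phi$
in the two kinds of push.  Only the comparator can raise $\Phi$, so
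\[
 \Delta_\downarrow+\Delta_\uparrow+\Phi\leq L\cdot\OPT.
\]
The total variation of $g$ is at most twice its total increase.  The total
variation of $h$ is twice its total decrease plus its current value, and
$h\leq\Phi$.  In any one push, all coordinates $x_i=g_i+\eta h_i$ move in the
same direction.  By \eqref{eq:down} and \eqref{eq:up}, their total movement is
at most $44\Delta_\uparrow+4\Delta_\downarrow+\Phi\leq44L\cdot\OPT$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:body}]
We first show that every round ends.  A downward push lowers
$\langle c,x\rangle$ by at least $\eta$, and the packing rows of the round are
bounded.  By Lemma~\ref{lem:movement}, there are finitely many downward pushes.

Suppose that there are infinitely many upward pushes.  The total movement is
finite, so $x$ converges to some $x^*$, and $U(x^*)\leq(1+\eta)^{-3}$.  Some
rational $v^*$ then has $U_{v^*}<(1+\eta)^{-2}$ near $x^*$.  Eventually only
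$v^*$ and vectors preceding it are chosen, so one vector $v$ is chosen
infinitely often.  The value $U_v(x)$ then passes infinitely often from below
$(1+\eta)^{-2}$ to $(1+\eta)^{-1}$.  This contradicts continuity of $U_v$ at
$x^*$.

The outputs are points on the trajectory of $x$, scaled by $(1+\eta)^3\leq2$.
Thus $\ALG\leq88L\cdot\OPT$, and Lemma~\ref{lem:length} completes the proof.
\end{proof}

\section{Composition with integral rounding}

For serving we use the same profiles, pushed at a speed proportional to the
current service cost.  Put
\[
 \sigma_*=\max\bigl\{2,\ \min\{\sigma,\ln(k+1)\}\bigr\}.
\]
Run Section~\ref{sec:profile} with elasticity $\sigma_*$ and $\eta=1/2$.  In
this section $p=1-1/\sigma_*\geq1/2$, and $L=O(\sigma_*)$ by
Lemma~\ref{lem:length}.

\paragraph{Serving rule.}
Each round has a clock that runs from zero to one.  While time remains, perform
the following step.
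\begin{enumerate}
\item Record the current point $x$ and its cost $F=f_t(x)$.  Let $v=\one+x$,
take the weights $\pi$ of $U_t$ at $v$ from \eqref{eq:support}, and put
$a_i=\pi_iv_i^{-p}$.
\item Run the clock and push each coordinate upward at speed $Fa_i$.  Stop when
$\sum_ia_ix_i^p=2$ or the clock expires.
\item With the clock paused, push all coordinates downward at unit speed for as
long as $\sum_ix_i>k$.
\end{enumerate}
Let $\hat x_t$ be a recorded point of least cost in round $t$.  Add the same
amount to all its coordinates to obtain a vector $z_t$ of mass $k$.  Output the
rounded state $\bar x_t$ of Section~\ref{sec:source}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:serve}]
By Lemma~\ref{lem:push}, the total upward speed of $x$ is at most $18F$.  At
the start of a step, $\sum_ia_i\leq1$ and $\sum_ia_ix_i^p\leq1$.  Since $s^p$
is subadditive, a step that ends before the clock expires raises some
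coordinate by at least one.  It therefore lasts at least $1/(18f_t(0))$, and
each round has finitely many steps.

Let $S$ be the integral of $F$ over the clocks of all rounds.  Then
$\sum_tf_t(z_t)\leq S$.  The positions start at zero, so their total movement
is at most $36S$.  Passing from $\hat x_t$ to $z_t$ at most doubles distances.
Equation~\eqref{eq:rounding} now gives
\begin{equation}\label{eq:alg-S}
 \ALG\leq3S+72S+6k.
\end{equation}

To bound $S$, let $y$ be the optimal state in the current round.  During a
step, put $r=F/f_t(y)=U_t(\one+y)/U_t(v)$ and $\rho_i=(1+y_i)/v_i$.  We claim
that
\begin{equation}\label{eq:rho}
 \sum_i\pi_i\rho_i^p\geq r^p/e\qquad\text{whenever }r\geq1.
\end{equation}
If $\sigma\leq\sigma_*$, this follows from \eqref{eq:support} and the
power-mean inequality.  Otherwise $\sigma_*\geq\ln(k+1)$, and $\rho_i\leq k+1$
gives $\rho_i^p\geq\rho_i/e$.  Equation~\eqref{eq:support} also gives
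$\sum_i\pi_i\rho_i\geq r\geq r^p$, which proves the claim.

Because $(1+y_i)^p\leq1+y_i^p$, equation~\eqref{eq:rho} implies
$\sum_ia_iy_i^p\geq r^p/e-1$.  During an upward push, Lemma~\ref{lem:push}
gives
\[
 \dot\Phi\leq\frac Fp\Bigl(2-\sum_ia_iy_i^p\Bigr)\leq4F.
\]
Put $\Lambda=(e(3+\sqrt{\sigma_*}))^{1/p}$.  Since $1/p=1+1/(\sigma_*-1)$, we
have $\Lambda=O(\sqrt{\sigma_*})$.  If $r\geq\Lambda$, then
$\dot\Phi\leq-\sqrt{\sigma_*}\,F$.  If $r<\Lambda$, then $F<\Lambda f_t(y)$.
In both cases
\[
 F+\frac{\dot\Phi}{\sqrt{\sigma_*}}\leq4\Lambda f_t(y).
\]
Downward pushes do not raise $\Phi$, since they run only while
$\sum_ix_i>k=\sum_iy_i$.  The comparator, started at zero, raises $\Phi$ by at
most $L(k+\OPT)$ in total.  Therefore
\[
 S\leq4\Lambda\cdot\OPT+\frac L{\sqrt{\sigma_*}}(k+\OPT)
 =O(\sqrt{\sigma_*})\,(\OPT+k).
\]
Substituting into \eqref{eq:alg-S} proves the upper bound.
\end{proof}

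\section{Matching lower bounds}

The relaxed bodies are closed and convex.  Replacing a randomized chaser by its
expected position therefore preserves feasibility and does not increase cost.
So in body chasing we may assume that the algorithm is deterministic and choose
requests adaptively.  Each construction below describes an epoch in a fixed
dimension.  Repeating the epoch makes additive terms negligible.  We write
$x(S)=\sum_{i\in S}x_i$.

\subsection{Hiding a sign vector}

Let $S_1^+,S_1^-,\ldots,S_b^+,S_b^-$ be disjoint sets of coordinates, and put
\[
 z_\ell(x)=x(S_\ell^+)-x(S_\ell^-),\qquad
 Q(x)=\sum_{\ell=1}^b\bigl(x(S_\ell^+)+x(S_\ell^-)\bigr).
\]

\begin{lemma}[Hidden signs]\label{lem:signs}
Let $b\geq16$, $U\in\cU_\sigma$, $\kappa\geq0$, and $0<\lambda\leq1$.  Suppose
that
\begin{enumerate}
\item $U(x)\geq1$ implies $Q(x)\geq(1-\kappa)b$;
\item the set $Y_\xi=\{y\geq0:U(y)\geq1,\ Q(y)=b,\ z(y)=\lambda\xi\}$ is
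nonempty for every $\xi\in\{\pm1\}^b$;
\item $2\kappa+3\eps\leq\lambda/(8\sqrt b)$.
\end{enumerate}
From any position, the algorithm can be forced to move $\lambda b^{3/2}/400$ by
bodies that all contain one common set $Y_\xi$.
\end{lemma}

\begin{proof}
Maintain a set $V$ of candidates, initially $\{\pm1\}^b$.  Suppose that
$|V|\geq2^{b+1}e^{-b/8}$, and let $\zeta=z(x)/\lambda$ at the current position
$x$.  By Hoeffding's inequality, at most $2^be^{-b/8}$ sign vectors differ from
a fixed sign vector of $\zeta$ in fewer than $b/4$ places.  Thus at least half
of the candidates satisfy $\lVert\xi-\zeta\rVert_2\geq\sqrt b/2$.

Fix such a candidate, and let $\omega\in\{\pm1\}^b$ be uniform.  The sum
$W=\langle\omega,\xi-\zeta\rangle$ is symmetric, with $\E W^2\geq b/4$ and
$\E W^4\leq3(\E W^2)^2$.  The Paley--Zygmund inequality gives
$\Pr(W\geq\sqrt b/4)\geq3/32$.  Hence, for some $\omega$, at least $|V|/22$
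candidates satisfy
\[
 \langle\omega,\xi\rangle\geq
 \theta:=\max\bigl\{-b,\ \langle\omega,\zeta\rangle+\sqrt b/4\bigr\}.
\]
Keep only these candidates.  Note that $|\theta|\leq b$.  Request the body
\[
 U(y)\geq1,\qquad 2Q(y)-\langle\omega,z(y)\rangle\leq2b-\lambda\theta.
\]
The second constraint is a packing row with nonzero coefficients in $\{1,3\}$
and right side in $[b,3b]$.  The body contains $Y_\xi$ for every remaining
candidate.  The response $x'$ satisfies
\begin{align*}
 \langle\omega,z(x')\rangle
 &\geq2(1-\kappa)b-(1+\eps)(2b-\lambda\theta)\\
 &\geq\lambda\theta-(2\kappa+3\eps)b
 \ \geq\ \langle\omega,z(x)\rangle+\lambda\sqrt b/8.
\end{align*}
So $\lVert x'-x\rVert_1\geq\lambda\sqrt b/8$.  The size condition on $V$ allows
at least $(b/8-\ln2)/\ln22\geq b/50$ such rounds.
\end{proof}

\subsection{Body chasing}

We first record three elementary bounds, and then apply
Lemma~\ref{lem:signs} in two ways.

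\begin{lemma}[Paging and halving]\label{lem:elementary}
$\CRb(\sigma,\eps)=\Omega(1+\sigma+\ln(1/\eps))$.
\end{lemma}

\begin{proof}
Alternate the requests $x_1\geq1$ and $x_2\geq1$ under $x_1+x_2\leq1$.  The
algorithm pays at least one per round and the optimum pays at most two.  Thus
the ratio is at least $1/2$.

Next let $n=\lfloor1/(2\eps)\rfloor+1$ and impose $\sum_ix_i\leq n-1$.  The
algorithm has mass at most $n-1/2$.  Request $\min_{i\in S}x_i\geq1$, starting
with $|S|=1$.  While $j\geq2$ coordinates lie outside $S$, one of them is at
most $1-1/(2j)$.  Add it to $S$ and request again.  The algorithm pays at least
$\sum_{j=2}^{n-1}1/(2j)$ per epoch.  The optimum uses the indicator of the
final set and pays at most two between epochs.

Finally, let $d=\lfloor\sigma\rfloor\geq2$ and $q=1-1/d$.  Take a set $S_0$ of
$2^d$ coordinates and impose $\sum_ix_i\leq1$.  For $j=1,\ldots,d$, split
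$S_{j-1}$ in half, let $S_j$ be the half with less online mass, and request
$\sum_{i\in S_j}x_i^q\geq1$.  By H\"older's inequality, the mass $Q_j$ on $S_j$
after this request is at least $|S_j|^{-1/(d-1)}\geq1/2$.  The initial mass
$Q_0$ is at most $3/2$.  The algorithm therefore pays at least
$\sum_j(Q_j-Q_{j-1}/2)\geq(d-3)/4$.  The optimum uses the indicator of $S_d$
and pays at most two.
\end{proof}

\begin{lemma}[Small perturbations]\label{lem:small}
$\CRb(\sigma,\eps)=\Omega(\sqrt{\sigma/\eps})$.
\end{lemma}

\begin{proof}
Let $\lambda=\sqrt{\sigma\eps}$ and $b=\lfloor\sigma/(56^2\eps)\rfloor$.  If
$\lambda>1/2$ or $b<16$, then $\sqrt{\sigma/\eps}=O(1+\sigma)$ and
Lemma~\ref{lem:elementary} applies.  So assume $\lambda\leq1/2$ and $b\geq16$.
With $\alpha=1/\sigma$, we then have $\alpha\lambda\leq1/2$.

Use $2b$ coordinates, with each $S_\ell^\pm$ a singleton.  Let $p=1-\alpha$,
and take all means with uniform weights.  Put $\nu=M_p(1+\lambda,1-\lambda)$
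and $U(x)=2M_p(x)/\nu$.  The point with coordinates $(1\pm\lambda\xi_\ell)/2$
lies in $Y_\xi$.  Since $M_p\leq M_1$, the constraint $U(x)\geq1$ implies
$Q(x)\geq\nu b$.

On $[1-\lambda,1+\lambda]$ we have
$|\phi''|\leq\alpha(1-\lambda)^{-\alpha-1}\leq4\alpha$, because
$1-\lambda\geq4^{-\lambda}$.  Concavity and Taylor's theorem give
\[
 \nu-1\geq\phi(\nu)-\phi(1)
 =\frac{\phi(1+\lambda)+\phi(1-\lambda)}2-\phi(1)
 \geq-2\alpha\lambda^2=-2\eps.
\]
Lemma~\ref{lem:signs} thus applies with $\kappa=2\eps$, since
$7\eps\leq\lambda/(8\sqrt b)$.  The optimum pays at most $2\lambda b$ between
epochs, so the ratio is at least $\sqrt b/800$.
\end{proof}

\begin{lemma}[Repeated halving]\label{lem:halving}
With $\mu=\min\{\sigma,1/\eps\}$ and $\sigma\geq2$, we have
$\CRb(\sigma,\eps)=\Omega(\sigma\ln\mu)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:elementary}, we may assume $\mu\geq448^2$.  Let
$d=\lfloor\sigma/256\rfloor$.  For $1\leq j\leq d$, put
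$\gamma_j=4j/\sigma+3\eps\leq1/32$.  Let $b_j$ be the largest power of two not
exceeding $1/(64\gamma_j^2)$.  Then $b_j\geq16$,
$\sqrt{b_j}\geq1/(12\gamma_j)$, and $b_j$ divides $b_1$.

Use $b_1$ groups of $2^d$ coordinates, all active at the start of an epoch.
Run stages $j=d,\ldots,1$.  At the start of stage $j$, every group has $2^j$
active coordinates.  Partition the groups into blocks of $b_j$, and treat the
blocks in turn.

Within a block, split the active coordinates of group $\ell$ into equal halves
$S_\ell^\pm$.  With $p=1-1/\sigma$, let $U(x)=(b_j^{-1}\sum_ix_i^p)^{1/p}$,
where the sum is over the active coordinates of the block.  By H\"older's
inequality, $U(x)\geq1$ implies
\[
 Q(x)\geq2^{-j/(\sigma-1)}b_j\geq(1-2j/\sigma)b_j.
\]
The set $Y_\xi$ contains every nonnegative vector that has a single one in each
$S_\ell^{\xi_\ell}$ and zeros on the other active coordinates of the block.
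Apply Lemma~\ref{lem:signs} with $\lambda=1$ and $\kappa=2j/\sigma$.  For the
resulting $\xi$, keep only the halves $S_\ell^{\xi_\ell}$ active.

At the end, each group has one active coordinate.  The indicator of these
coordinates lies in every body of the epoch, so the optimum pays at most $2b_1$
per epoch.  The algorithm pays at least
\[
 \sum_{j=1}^d\frac{b_1\sqrt{b_j}}{400}
 \geq\frac{b_1}{4800}\int_1^{d+1}\frac{dt}{4t/\sigma+3\eps}
 \geq\frac{b_1}{4800}\cdot\frac\sigma4\ln\frac\mu{448}.
\]
The last logarithm is at least $\frac12\ln\mu$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:body}]
After Lemmas~\ref{lem:elementary} and~\ref{lem:small}, it remains to obtain
$\Omega(\sigma\ln(1/\eps))$ for $\sigma\geq2$.  If $\eps\geq\sigma^{-3}$, then
$\ln(1/\eps)\leq3\ln\mu$ and Lemma~\ref{lem:halving} applies.  Otherwise
$\sqrt{\sigma/\eps}\geq\sigma\eps^{-1/3}$ and Lemma~\ref{lem:small} applies.
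\end{proof}

\subsection{Serving}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:serve}]
The ratio is at least one, so assume
$d=\lfloor\min\{\sigma,\log_2k\}\rfloor\geq2$.  Let $q=1-1/d$, and take a set
$S_0$ of $m=2^d\leq k$ experts.  In round $j=1,\ldots,d$ of an epoch, split
$S_{j-1}$ into two fixed halves and choose one uniformly as $S_j$.  Request
\[
 f(x)=\frac{k^2}d\Bigl(\sum_{i\in S_j}(1+x_i)^q\Bigr)^{-1/q}.
\]
The corresponding throughput lies in $\cU_d\subseteq\cU_\sigma$.  The offline
path puts all replicas on the single expert in $S_d$.  It pays at most $2k$ for
movement and $k$ for service.

Let $Q_j$ be the online value of $\sum_{i\in S_j}(1+x_i)$ after round $j$, with
$Q_0=m+k\leq2k$.  By H\"older's inequality, the service cost in round $j$ is at
least $k^2/(2dQ_j)$.  Before the algorithm moves, the expected capacity on
$S_j$ is $\E Q_{j-1}/2$.  Each replica brought into $S_j$ costs two, so the
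expected movement is at least $2\E Q_j-\E Q_{j-1}$.  The expected cost of the
epoch is therefore at least
\[
 \sum_{j=1}^d\E\left[Q_j+\frac{k^2}{2dQ_j}\right]-2k
 \geq k\bigl(\sqrt{2d}-2\bigr).
\]
The requests do not depend on the algorithm, so this bound also holds for
randomized algorithms.  Independent epochs give
$\CRs(\sigma,k)\geq(\sqrt{2d}-2)/3$.
\end{proof}

\section{Relation to convex chasing and open directions}

The closest earlier theorem is the positive-body bound of~\cite{BBLS}.  That
paper also proves a lower bound of $\Omega(\eps^{-1}/\sqrt{\log(1/\eps)})$ in
high dimension, so the exponent $1/2$ is unavailable for linear rows.
Theorem~\ref{thm:body} recovers their upper bound up to a logarithmic factor.
A row $\sum_ic_ix_i$ of support $d\geq2$ is within a factor $e^\eps$ of
$(\sum_i(c_ix_i)^p)^{1/p}$ when $\sigma=1+\eps^{-1}\ln d$.  This gives ratio
$O(\eps^{-1}\log d\,\log(1/\eps))$.

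D'Ambrosio's tangent construction~\cite{DAmbrosio} can be adapted to some dense
constraints.  For $\sum_ir_i/x_i\leq1$, one auxiliary height per coordinate
restores two-sparse covering rows.  That route leads to the bound
$O(\eps^{-1}\log(1/\eps))$, while the optimal ratio is $\Theta(\eps^{-1/2})$.
We know of no such reformulation for geometric means or larger elasticities.
For unbounded elasticity, our serving bound has the same order as that of
Huang, Lou, and Xiao, who first used the scaling property to obtain a square
root~\cite{HLX}.  Their matching barrier concerns a dual problem.  The lower
bound here concerns the primal problem, for a larger class of costs.

Several ingredients have earlier sources.  A profile records the slopes of a
one-dimensional work function, and its position averages the minimizers of
tilted copies of that function.  Such tilts appear in the randomly biased
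greedy algorithm of Andrew et al.~\cite{Andrew} and in Sellke's functional
Steiner point~\cite{Sellke}.  What we add is the distribution of tilts defined
by \eqref{eq:J} and the charge of movement to the Jensen gap.  The term
$\log(1/\eps)$ is the ratio of paging with a larger cache~\cite{Young,BBN}.
The elementary halving argument is standard in online covering;
see~\cite{Alon}.  Lemma~\ref{lem:signs} plays the role that the $\sqrt n$ lower
bound of~\cite{BKLLS} plays in~\cite{BBLS}.

Curvature has helped in other online models.  Argue, Gupta, and Guruganesh give
dimension-free ratios for chasing well-conditioned functions~\cite{AGG}.  Baby
and Wang show that exp-concavity improves dynamic regret to
$\widetilde O(T^{1/3}V^{2/3})$ for comparators of total variation
$V$~\cite{BabyWang}.  Trading this regret against $\eps T$ suggests the
exponent $1/2$ proved here.  For arbitrary separable convex costs on a simplex,
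the ratio is $\Theta(\log n)$ by a theorem of Bansal and
Coester~\cite{BansalCoester}.

Theorem~\ref{thm:body} takes the worst case over dimensions.  The joint
dependence on $n$, $\sigma$, and $\eps$ remains open.  We also do not know
whether one algorithm can attain the bound for every $\sigma$ without being
given $\sigma$, or how efficiently the repair rule can be implemented.

\end{document}
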